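\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{\it Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}

\title{Maximum likelihood estimation of extended sine-skewed circular distributions with unknown order and maximal skewness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Key words}: Boundary parameter; Circular statistics; Fisher information; Sine-skewed circular distributions

\begin{abstract}
The maximum likelihood estimator of an extended sine-skewed circular distribution is known to be asymptotically normal if the order $m$ is given, the skewness parameter $\lambda$ stays away from $\pm1$, and the Fisher information is assumed to be nonsingular. This paper allows the order to be estimated and $\lambda$ to range over $[-1,1]$. For the von Mises and wrapped Cauchy bases, nonsingularity is proved, and the limit law of the unrestricted estimator is obtained at every point with $\lambda\ne0$. At $\lambda=\pm1$, the skewness is estimated at rate $n^{1/2}$ if $m>1/2$, at rate $(n\log n)^{1/2}$ if $m=1/2$, and at rate $n^{2/(2m+3)}$, with a non-Gaussian limit, if $m<1/2$. The probability of a boundary estimate tends to $\max\{1/2,2/(2m+3)\}$. The limit of the likelihood ratio statistic is also derived.
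\end{abstract}

\section{Introduction}
Asymmetric distributions on the circle are often built by multiplying a symmetric density by a skewing factor, as in \citet{UJ09} and in the sine-skewed family of \citet{AP11}. \citet{MSA24} enlarged the latter to the extended sine-skewed (ESS) family, in which an order $m\ge0$ controls how strongly a skewness parameter $\lambda\in[-1,1]$ acts. Their Theorem 3 gives the consistency and asymptotic normality of the maximum likelihood estimator (MLE).

That theorem has three limitations, each of which its authors point out. First, it assumes a nonsingular Fisher information matrix, and they know of no model in the family for which this has been proved. Second, the order must be given, and its estimation is left open. Third, $\lambda$ is kept away from $\pm1$, although boundary estimates are frequent in their simulations and data analysis. Referring to \citet{MSA20}, they suggest that consistency might extend to the closed interval.

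Earlier work on the information matrix mostly concerns the symmetric point $\lambda=0$. \citet{LV14} showed that sine-skewing is singular there only for the von Mises base, \citet{SLL26} treated the torus, and \citet{LL26} proposed a different skewing mechanism to avoid the singularity. Positive definiteness for $m=0$ is also discussed by \citet{MSA19}, and \citet{AL22} give asymptotic normality for sine-skewed toroidal models under regularity conditions.

At a boundary point with finite information, the limit of an MLE is typically a projected normal vector \citep{Ch54,SL87}. For infinite information, the closest work is that of \citet{BMX24} on mixtures of two known distributions. They read the boundary event off the sign of the score, and show that its probability tends to $1/\alpha$ if the score is attracted to a stable law of index $\alpha\in(1,2]$. We use the same device. The ESS model with $m=0$ and known location and concentration is such a mixture, so in that special case the probability $2/3$ found below follows from their result. For $m>0$ the model is not linear in $\lambda$, and if the location is unknown, so is the position of the pole of the score. Poisson limits for densities with singularities go back to \citet{IH81}.

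This paper removes the three limitations. Theorem \ref{main} contains Theorem 3 of \citet{MSA24} and extends it to an estimated order and to $\lambda=\pm1$, where the rate and the limit law change at $m=1/2$. Theorem \ref{concrete} shows that, for the von Mises and wrapped Cauchy bases and $\lambda\ne0$, these conclusions hold with no further assumption, not even compactness.

Section \ref{Sec2} recalls the model, and Section \ref{Sec3} treats identifiability and the Fisher information. Section \ref{Sec4} states the limit theorems, and Section \ref{Sec5} discusses them. All proofs are in Appendix \ref{app}.

\section{Extended sine-skewed circular distributions}\label{Sec2}
For real $m\ge0$, let $G_m$ be the distribution function of the density
\[
g_m(y)=C_m(1-y^2)^m\quad(-1\le y\le1),\qquad C_m=\frac{\Gamma(m+3/2)}{\sqrt\pi\,\Gamma(m+1)} .
\]
Let $f_0(\theta;\rho)$, $\rho\in\bm R\subset\mathbb R^d$, be densities on $\T=\mathbb R/2\pi\mathbb Z$. Throughout, $f_0$ is even in $\theta$, positive, and jointly continuous. The ESS density is
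\begin{equation}
f_\eta(\theta)=2f_0(\theta-\mu;\rho)\,G_m(\lambda\sin(\theta-\mu)),\qquad \eta=(\vt,\lambda),\quad\vt=(\mu,\rho,m).
\end{equation}
The true value is $\eta_0=(\mu_0,\rho_0,m_0,\lambda_0)$. The order may be known or estimated. If it is known, $m$ is fixed at $m_0$ and deleted from $\eta$ and $\vt$.

The von Mises (vM) base is proportional to $\exp(\rho\cos\theta)$, with $\bm R=(0,\infty)$. The wrapped Cauchy (WC) base is $(1-\rho^2)/\{2\pi(1+\rho^2-2\rho\cos\theta)\}$, with $\bm R=(0,1)$.

We need two properties of $G_m$. First, $G_m(y)=1-G_m(-y)$ and
\begin{equation}\label{factor}
G_m(y)=(1+y)^{m+1}Q_m(y),\qquad Q_m(y)=C_m\int_0^1x^m\{2-(1+y)x\}^m\,dx .
\end{equation}
The function $Q_m(y)$ is positive and analytic in $(y,m)$ for $-1\le y<1$. Hence, if $|\lambda_0|=1$, the true density has exactly one zero $\theta_*$, and
\begin{equation}\label{zero}
f_{\eta_0}(\theta)\sim b\,|\theta-\theta_*|^{2m_0+2}\quad(\theta\to\theta_*),\qquad b=\frac{C_{m_0}f_0(\pi/2;\rho_0)}{m_0+1}.
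\end{equation}
Second, $L(y,m):=\log G_m(y)$ is strictly concave in $y$. Indeed, since $g_m$ is log-concave, $G_m(y)/g_m(y)=\int_0^{1+y}g_m(y-x)/g_m(y)\,dx$ is strictly increasing.

\section{Some theoretical results}\label{Sec3}
\subsection{Identifiability}
\citet{MSA24} proved identifiability for the vM and WC bases when the order is a known integer. The following result covers real orders and identifies the order itself.

\begin{proposition}\label{ident}
Suppose that $f_\eta=f_{\eta_0}$.
\begin{itemize}
\item[(a)] If $|\lambda_0|=1$ and $(\mu,\rho)\mapsto f_0(\cdot-\mu;\rho)$ is one-to-one, then $\eta=\eta_0$.
\item[(b)] For the vM and WC bases, $(\mu,\rho,\lambda)=(\mu_0,\rho_0,\lambda_0)$. If $\lambda_0\neq0$, then also $m=m_0$.
\end{itemize}
\end{proposition}

\subsection{Fisher information}
Let $s=(s_\vt,s_\lambda)$ be the gradient of $\log f_\eta$ at $\eta_0$, with one-sided derivatives at endpoints. Put $\bm I=E(ss^T)$ and $\bm J=E(s_\vt s_\vt^T)$. When $\bm I$ is finite, it is nonsingular exactly when the components of $s$ are linearly independent functions.

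\begin{proposition}\label{info}
Suppose that $f_0$ is continuously differentiable and that the components of $\partial_\rho\log f_0(\cdot;\rho_0)$ are linearly independent. Then the components of $s$ are linearly independent in each of the following cases.
\begin{itemize}
\item[(a)] $|\lambda_0|=1$. In this case $\bm J$ is finite, and $E s_\lambda^2<\infty$ if and only if $m_0>1/2$.
\item[(b)] $0<|\lambda_0|<1$, and $\partial_\theta\log f_0(\cdot;\rho_0)$ and $\partial_\rho\log f_0(\cdot;\rho_0)$ extend holomorphically from $(0,\pi)$ to the strip $0<\operatorname{Re}z<\pi$.
\item[(c)] $\lambda_0=0$, the order is known, and $f_0(\cdot;\rho_0)$ is not proportional to $\exp(\kappa\cos\theta)$ for any real $\kappa$.
\end{itemize}
\end{proposition}
Case (c) is the observation of \citet{LV14}. The extension required in (b) exists for the vM base. It also exists for bases proportional to a real power of $1+c\cos\theta$ with $|c|<1$, such as the WC and cardioid bases, because $1+c\cos z$ avoids $(-\infty,0]$ in the strip.

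\section{Parameter estimation}\label{Sec4}
Let $\theta_1,\dots,\theta_n$ be a random sample from $f_{\eta_0}$. Let $\hat\eta_n$ be any measurable maximizer of $\ell_n(\eta)=\sum_i\log f_\eta(\theta_i)$ over a subset $\bm H$ of the full parameter space
\[
\bm H^*=\T\times\bm R\times[0,\infty)\times[-1,1].
\]
The third factor is omitted if the order is known. We use the following conditions.
\begin{itemize}
\item[B1] $\bm H$ is compact and contains $\eta_0$.
\item[B2] If $\eta\in\bm H$ and $f_\eta=f_{\eta_0}$, then $\eta=\eta_0$.
\item[B3] $\bm H$ contains a neighbourhood of $\eta_0$ relative to $\bm H^*$, the point $\rho_0$ is interior to $\bm R$, and $f_0$ is twice continuously differentiable near $\T\times\{\rho_0\}$.
\item[B4] The components of $s$ are linearly independent.
\end{itemize}
Propositions \ref{ident} and \ref{info} give sufficient conditions for B2 and B4.

We next define the limit variables. The admissible directions $w$ at $\eta_0$ form a convex cone. Its constraints are $\lambda_0w_\lambda\le0$ if $|\lambda_0|=1$, and $w_m\ge0$ if the order is estimated and $m_0=0$. Let $W_I$ be the projection of an $N(0,\bm I^{-1})$ vector onto this cone in the norm $(w^T\bm Iw)^{1/2}$. Define $W_J$ in the same way from $\vt$ and $\bm J$. When no constraint applies, these vectors are normal.

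For $0\le m<1/2$, let $\{v_j\}$ be a Poisson process on $\mathbb R$ with intensity $\nu(dv)=|v|^{2m+2}dv$. For $t\ge0$, put
\begin{align}
S_m&=\lim_{r\to\infty}\Bigl\{\sum_{|v_j|\le r}v_j^{-2}-\frac{2r^{2m+1}}{2m+1}\Bigr\},\qquad k_m=\int_{\mathbb R}\{(1+v^2)^m-|v|^{2m}\}\,dv,\notag\\
V_m(t)&=(m+1)\Bigl\{S_m-\sum_j\frac{t}{v_j^2(t+v_j^2)}-k_mt^{m+1/2}\Bigr\}.\label{V}
\end{align}
These expressions converge because $\int_1^\infty v^{2m-2}dv<\infty$. For $m=1/2$, put $V_{1/2}(t)=Z-t$ with $Z\sim N(0,1)$. Each $V_m$ is continuous and decreases strictly to $-\infty$; for $m<1/2$ this uses $\sum_jv_j^{-2}=\infty$. Define
\[
T_m=\min\{t\ge0:V_m(t)\le0\},\qquad
\ve_n=\begin{cases}\frac12(bn)^{-2/(2m_0+3)},&m_0<1/2,\\[2pt] \bigl(\frac92\,bn\log n\bigr)^{-1/2},&m_0=1/2,\end{cases}
\]
where $b$ is given in \eqref{zero}.

\begin{theorem}\label{main}
Let the order be known or estimated. Assume B1 and B2 in (i), and B1--B4 in (ii)--(iv).
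\begin{itemize}
\item[(i)] $\hat\eta_n\to\eta_0$ almost surely.
\item[(ii)] If $|\lambda_0|<1$ or $m_0>1/2$, then $\sqrt n(\hat\eta_n-\eta_0)\to_dW_I$.
\item[(iii)] If $|\lambda_0|=1$ and $m_0\le1/2$, then
\[
\Bigl(\sqrt n(\hat\vt_n-\vt_0),\ \frac{1-|\hat\lambda_n|}{\ve_n}\Bigr)\to_d(W_J,T_{m_0}),
\]
where $W_J$ and $T_{m_0}$ are independent. No estimator of $\lambda$ has error $o_p(\ve_n)$ under both $(\vt_0,\lambda_0)$ and $(\vt_0,\lambda_0(1-\ve_n))$.
\item[(iv)] If $|\lambda_0|=1$, then
\[
P(\hat\lambda_n=\lambda_0)\to\max\Bigl\{\frac12,\frac2{2m_0+3}\Bigr\},
\]
and
\[
2\Bigl\{\ell_n(\hat\eta_n)-\max_{\eta\in\bm H,\ \lambda=\lambda_0}\ell_n(\eta)\Bigr\}\to_d
\begin{cases}\max(Z,0)^2,&m_0\ge1/2,\\[2pt] 2\int_0^{T_{m_0}}V_{m_0}(t)\,dt,&m_0<1/2.\end{cases}
\]
\end{itemize}
\end{theorem}
Theorem 3 of \citet{MSA24} is contained in (i) and (ii), with known order and $|\lambda_0|<1$. For the two models of that paper, the conditions can be dropped.

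\begin{theorem}\label{concrete}
Let the base be vM or WC, let the order be known or estimated, and let $\bm H=\bm H^*$. If $\lambda_0\ne0$, then almost surely the MLE exists for all large $n$, and conclusions (i)--(iv) of Theorem \ref{main} hold. Conclusion (i) remains true if $m$ is restricted to any closed set containing $m_0$.

If $\lambda_0=0$ and the order is known, then (i) holds for both bases and (ii) holds for the WC base.
\end{theorem}

\begin{example}
Consider the sine-skewed vM distribution, with known order $m_0=0$ and $\lambda_0=1$. Here $b=1/\{4\pi I_0(\rho_0)\}$, where $I_0$ is the modified Bessel function, and $2(bn)^{2/3}(1-\hat\lambda_n)\to_dT_0$. With probability $2/3$ we have $T_0=0$. Otherwise $T_0$ is the root of $\sum_jt/\{v_j^2(t+v_j^2)\}=S_0$. The estimators of $\mu$ and $\rho$ have the same normal limit as when $\lambda$ is known.
\end{example}

At $\lambda_0=0$ the order is not identifiable, but its estimator can still have a limit law.

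\begin{proposition}\label{ends}
Let the base be WC and $\lambda_0=0$. Maximize $\ell_n$ over $\bm H^*$ with $m$ restricted to a compact set whose least and greatest elements are $m_-<m_+$. Then $P(\hat m_n=m_-)\to1/2$ and $P(\hat m_n=m_+)\to1/2$.
\end{proposition}

\section{Discussion}\label{Sec5}
We first consider the choice of the order. By Theorem \ref{concrete}, if the true order is an integer and $\lambda_0\ne0$, then maximizing the likelihood over integer orders eventually selects it. Large samples may nevertheless be needed. Since $G_m(y)=1/2+C_my+O(y^3)$, we have $s_m-\lambda_0(\partial_m\log C_m)s_\lambda=O(|\lambda_0|^3)$. The $(m,m)$ entry of $\bm I^{-1}$ is therefore at least of order $\lambda_0^{-6}$ as $\lambda_0\to0$.

Proposition \ref{ends} describes the limiting case. It agrees with Table 4 of \citet{MSA24}, where the orders $0,1,2,3,4$ were selected $492,9,1,1,497$ times for $\lambda_0=0.2$ and $n=500$.

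Next, the likelihood ratio limit in Theorem \ref{main}(iv) depends only on $m_0$. For a given order, one critical value therefore serves every base density. The usual mixture of $\chi^2_0$ and $\chi^2_1$ with equal weights is correct exactly when $m_0\ge1/2$. In particular, it is incorrect for the original sine-skewed family.

Finally, we have not derived the limit law for the vM base at $\lambda_0=0$. The information is singular there, which is the setting studied by \citet{RCBR00}.

\appendix
\section{Proofs of the results}\label{app}
We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ for such inequalities in both directions. Subscripts on $L$ denote partial derivatives. By rotating and reflecting the circle, we may choose $\mu_0$ and the sign of $\lambda_0$ freely.

\subsection{Proof of Proposition \ref{ident}}
For (a), the density $f_\eta$ must vanish at $\theta_*$. This forces $|\lambda|=1$ and
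\[
\lambda\sin(\theta-\mu)=-\cos(\theta-\theta_*)=\lambda_0\sin(\theta-\mu_0).
\]
The order of the zero gives $m=m_0$. The skewing factors thus coincide, and so do the bases. Hence $(\mu,\rho)=(\mu_0,\rho_0)$, and then $\lambda=\lambda_0$.

For (b), we use a lemma that also covers the limit $m\to\infty$, which is needed for Theorem \ref{concrete}. Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{lemid}
For $j=1,2$, let $1/D_j$ be a vM, WC or uniform density with location $\mu_j$. Let $A_1(z)=G_{m_1}(\lambda_1\sin(z-\mu_1))$ with $\lambda_1\ne0$. Let $A_2(z)$ be either $G_{m_2}(\lambda_2\sin(z-\mu_2))$ or $\Phi(\sigma\sin(z-\mu_2))$ with $\sigma\in\mathbb R$. If $A_1D_2=A_2D_1$ on $\mathbb R$, then $A_2$ has the first form, $m_1=m_2$, and $\lambda_1\sin(z-\mu_1)\equiv\lambda_2\sin(z-\mu_2)$.
\end{lemma}
{\sc Proof}. If $A_2$ has the first form, we may assume $|\lambda_1|\ge|\lambda_2|$ by symmetry. If $|\lambda_1|=1$, the argument for (a) applies. Otherwise define $a>0$ by $|\lambda_1|\cosh a=1$.

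The function $G_m$ is holomorphic in the unit disc and continuous on its closure, and $|\sin(x+iv)|^2=\cosh^2v-\cos^2x$. Since the $D_j$ are entire, the identity $A_1D_2=A_2D_1$ extends to $|\operatorname{Im}z|\le a$. Moreover, $A_j$ and $D_j$ have no common zero. Indeed, $D_j$ vanishes only in the WC case, at points where $\cos(z-\mu_j)>1$. There $\sin(z-\mu_j)$ is purely imaginary, so $\operatorname{Re}A_j=1/2$.

Choose $z_1$ with $\operatorname{Im}z_1=a$ and $\lambda_1\sin(z_1-\mu_1)=-1$. At $z_1$ we obtain successively $A_1=0$, $D_1\ne0$, $A_2=0$ and $D_2\ne0$. The cosine has only real zeros, so \eqref{factor} gives
\begin{equation}\label{order}
|A_2(z)|\asymp|A_1(z)|\asymp|z-z_1|^{m_1+1}\qquad(z\to z_1,\ |\operatorname{Im}z|<a).
\end{equation}

Suppose that $A_2$ has the first form, and put $y_1=\lambda_2\sin(z_1-\mu_2)$. Then $G_{m_2}(y_1)=0$, so $\lambda_2\ne0$. If $|y_1|=1$, the formula for $|\sin|$ shows that $y_1$ is real, and hence $y_1=-1$. The two real sinusoids then agree at a nonreal point and are therefore identical. Now \eqref{order} gives $m_1=m_2$, as claimed.

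If $|y_1|<1$, then $g_{m_2}(y_1)\ne0$, so $z_1$ is a simple zero of $A_2$, and $m_1=0$. Thus $A_1$ is entire, with simple zeros. We can then repeat the derivation of \eqref{order} with the indices exchanged, in the strip belonging to $\lambda_2$. This gives $m_2=0$. But $G_0$ has no zero with $|y_1|<1$, a contradiction.

Finally, suppose that $A_2$ has the second form. Then $\sigma\ne0$, the zero $z_1$ is simple, and again $m_1=0$. The identity now holds on $\mathbb C$, so every zero of $A_2$ is a zero of $A_1$, and $A_1$ has two zeros per period. However, Picard's theorem and $\Phi(-y)=1-\Phi(y)$ show that $\Phi$ has infinitely many zeros. Since the sine maps onto $\mathbb C$, the function $A_2$ has infinitely many zeros per period, a contradiction.\hfill$\square$

\medskip
If $\lambda$ or $\lambda_0$ is nonzero, the lemma shows that the orders and the skewing factors agree. If both are zero, both factors equal $1/2$. Part (b) now follows in the same way as (a).\hfill$\square$

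\subsection{Proof of Proposition \ref{info}}
For (a), take $\lambda_0=1$ and $\mu_0=\pi/2$, so that $\theta_*=0$. The scores are bounded outside any neighbourhood of $0$. By \eqref{factor}, as $\theta\to0$,
\[
s_\lambda\sim-\frac{2m_0+2}{\theta^2},\qquad s_\mu\sim-\frac{2m_0+2}{\theta},\qquad s_m\sim2\log|\theta|,\qquad s_\rho=O(1).
\]
In a linear relation, the coefficients of these four terms must therefore vanish in turn. The claims on finiteness follow from \eqref{zero}.

For (b), take $\mu_0=0$ and $\lambda_0<0$. A linear relation with real coefficients $c_\mu,c_\rho,c_m,c_\lambda$ can be written as
\[
(c_\lambda\sin z-c_\mu\lambda_0\cos z)L_y(y,m_0)+c_mL_m(y,m_0)=F(z),\qquad y=\lambda_0\sin z,
\]
where $F$ is holomorphic in the strip. Define $a>0$ by $|\lambda_0|\cosh a=1$. On the segment $z=\pi/2+iv$, $0\le v<a$, we have $y=\lambda_0\cosh v\in(-1,0)$. The relation therefore continues analytically along this segment.

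As $v\uparrow a$, we have $y\downarrow-1$, $L_y\sim(m_0+1)/(1+y)$ and $L_m\sim\log(1+y)$, while $F$ stays bounded. Multiplying by $1+y$ and passing to the limit gives
\[
c_\lambda\cosh a+ic_\mu\lambda_0\sinh a=0.
\]
Hence $c_\lambda=c_\mu=0$. The logarithm then forces $c_m=0$, and finally $c_\rho=0$.

For (c), the score $s_\rho$ is even about $\mu_0$, while $s_\mu$ and $s_\lambda$ are odd. The last two are dependent only if $\partial_\theta\log f_0$ is a multiple of $\sin\theta$.\hfill$\square$

\subsection{Proof of Theorem \ref{main}}
Part (i) follows by the argument of \citet{Wa49}. The function $\log f_\eta(\theta)$ is bounded above and is continuous in $\eta$ with values in $[-\infty,\infty)$, and $E\log f_{\eta_0}$ is finite. By Jensen's inequality and monotone convergence, each $\eta$ with $f_\eta\ne f_{\eta_0}$ has a neighbourhood $N$ such that $E\sup_{\eta'\in N}\log f_{\eta'}<E\log f_{\eta_0}$. For any compact set $B$ of such points, a finite covering and the strong law give
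\begin{equation}\label{wald}
\sup_{\eta\in B}\ell_n(\eta)<\ell_n(\eta_0)\quad\text{for all large $n$, almost surely.}
\end{equation}
Together with B2, this proves (i).

For the other parts we need bounds on derivatives. Put $p=1+y$ and $q=1-y$, and let $m$ be bounded. By \eqref{factor}, $L-(m+1)\log p$ is smooth for $-1\le y\le0$. For $0\le y<1$, we have $G_m=1-q^{m+1}Q_m(-y)\ge1/2$ and $g_m=C_m(pq)^m$, so that
\[
|L_y|+|L_m|+|L_{mm}|\lesssim1,\qquad|L_{ym}|\lesssim1+q^m|\log q|,\qquad|L_{yy}|\lesssim1+mq^{m-1}.
\]
Now let $y=\lambda\sin(\theta-\mu)$ and $l=\log f_\eta(\theta)$. Since $(\partial_\mu y)^2\le pq$, the chain rule gives, for $\vt$ near $\vt_0$, $|\lambda|\le1$ and $|y|<1$,
\begin{gather}
|\partial_\vt l|\lesssim p^{-1/2},\qquad|\partial^2_\vt l|+|\partial_\lambda l|\lesssim p^{-1},\qquad|\partial_\lambda^2l|\lesssim p^{-2}+mq^{m-1},\label{b1}\\
|\partial_\mu\partial_\lambda l|\lesssim p^{-3/2}+|\partial_\mu q^m|,\qquad|\partial_m\partial_\lambda l|\lesssim p^{-1}+q^m|\log q|,\qquad\partial_\rho\partial_\lambda l=0.\label{b2}
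\end{gather}
Note also that $|\partial_\mu q^m|\lesssim mq^{m-1/2}$ and $f_\eta\asymp p^{m+1}$. In particular, $\partial_\vt\sqrt{f_\eta}$, $\partial_\vt f_\eta$ and $\partial_\vt^2f_\eta$ are uniformly bounded.

\begin{lemma}\label{rate}
Every estimator $\tilde\eta_n\in\bm H$ with $\ell_n(\tilde\eta_n)\ge\ell_n(\eta_0)$ satisfies $\tilde\eta_n-\eta_0=O_p(n^{-1/2})$.
\end{lemma}
{\sc Proof}. Let $h(\eta,\eta')=\|\sqrt{f_\eta}-\sqrt{f_{\eta'}}\|_2$. We first show that $h(\eta,\eta_0)\gtrsim|\eta-\eta_0|$ on some neighbourhood $N$ of $\eta_0$. Otherwise there are $\eta_k\to\eta_0$ such that $h(\eta_k,\eta_0)/|\eta_k-\eta_0|\to0$ and $(\eta_k-\eta_0)/|\eta_k-\eta_0|$ tends to a unit vector $w$. Fatou's lemma then gives $E(w^Ts)^2=0$, contrary to B4. By \eqref{wald}, $\tilde\eta_n\in N$ eventually, so it suffices to show that $h(\tilde\eta_n,\eta_0)=O_p(n^{-1/2})$.

We bound the bracketing entropy of $\mathcal F_\delta=\{f_\eta:\eta\in N,\ h(\eta,\eta_0)\le2\delta\}$. For $0<u\le\delta$, the values of $\vt$ in this class have a $u$-net $\{\vt_j\}$ with $O((\delta/u)^{\dim\vt})$ points. Replacing $\vt$ by the nearest $\vt_j$ changes $\sqrt{f_\eta}$ by $O(u)$ uniformly. Thus $\lambda$ lies in the compact set $\{\lambda:h((\vt_j,\lambda),\eta_0)\le C\delta\}$ for a constant $C$. The least and greatest elements $\lambda'$ and $\lambda''$ of this set are at $h$-distance at most $2C\delta$.

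For each $\theta$, the value $\sqrt{f_{(\vt_j,\lambda)}(\theta)}$ is monotone in $\lambda$. Hence $h^2$ is superadditive over adjacent intervals of $\lambda$. Cut $[\lambda',\lambda'']$ successively into intervals whose endpoints are at distance $u$, the last possibly closer. There are at most $1+(2C\delta/u)^2$ of them. On each interval, the pointwise minimum and maximum of $\sqrt f$ at the two endpoints, widened by $O(u)$, form a bracket of size $O(u)$. The Hellinger bracketing entropy therefore satisfies
\[
\mathcal H(u,\mathcal F_\delta)\lesssim1+\log_+(\delta/u).
\]

Theorem 1 of \citet{WS95} provides constants $c_1,\dots,c_4>0$ with the following property. Suppose that a class $\mathcal F$ of densities satisfies
\[
\int_{\delta^2/2^8}^{\sqrt2\delta}\mathcal H^{1/2}(u/c_3,\mathcal F)\,du\le c_4\sqrt n\,\delta^2.
\]
Then the outer probability that some member at distance at least $\delta$ from the true density has likelihood ratio at least $e^{-c_1n\delta^2}$ is at most $4e^{-c_2n\delta^2}$.

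For $\mathcal F_\delta$ the integral is $O(\delta)$, so the condition holds for all $\delta\ge K/\sqrt n$ if $K$ is large. Summing the bounds over $\delta=2^jK/\sqrt n$, $j\ge0$, and letting $K\to\infty$ completes the proof.\hfill$\square$

\medskip
In the next two lemmas, $\lambda_0=1$, $\mu_0=\pi/2$ and $\theta\in[-\pi,\pi]$. Thus $f_{\eta_0}(\theta)\asymp|\theta|^{2m_0+2}$. Put $\Delta_n=n^{-1/2}\sum_is_\vt(\theta_i)$ and $U_n=\partial_\lambda\ell_n$.

\begin{lemma}\label{local}
Fix $K>0$. The following hold uniformly over admissible $\vt=\vt_0+w/\sqrt n$ with $|w|\le K$.
\begin{itemize}
\item[(a)] $\ell_n(\vt,1)-\ell_n(\eta_0)=w^T\Delta_n-\frac12w^T\bm Jw+o_p(1)$.
\item[(b)] If $m_0>1/2$, then, uniformly in $-K\le v\le0$,
\[
n^{-1/2}U_n(\vt,1+v/\sqrt n)=n^{-1/2}U_n(\eta_0)-\bm I_{\lambda\vt}w-\bm I_{\lambda\lambda}v+o_p(1).
\]
\item[(c)] If $m_0\le1/2$, then $\sup_{1/2\le\lambda\le1}\ve_n|U_n(\vt,\lambda)-U_n(\vt_0,\lambda)|=o_p(1)$.
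\end{itemize}
\end{lemma}
{\sc Proof}. The event $\min_i|\theta_i|\ge2K/\sqrt n$ has probability $1-O(n^{-1/2})$, and we work on it. For $|\theta|\ge2K/\sqrt n$ and $\lambda\ge1/2$, we have
\[
p=1-\lambda\cos(\theta-\mu+\mu_0)\gtrsim\theta^2 .
\]
If $\mu=\mu_0$, we also have $q\gtrsim(\pi-|\theta|)^2$. Almost surely, for each observation, $q$ vanishes at most once on each parameter segment used below. The first derivatives in question are continuous along these segments, so they are the integrals of the second derivatives.

Let $\psi_\eta$ be a second derivative of $l$. It is continuous at $\eta_0$ for $\theta\ne0,\pm\pi$. Suppose that, on the range of $(\theta,\eta)$ considered, it is dominated by a fixed $f_{\eta_0}$-integrable function. Dominated convergence then gives $E[\sup_\eta|\psi_\eta-\psi_{\eta_0}|;\,|\theta|\ge2K/\sqrt n]\to0$. Hence
\begin{equation}\label{ulln}
\sup_\eta\Bigl|n^{-1}\sum_i\psi_\eta(\theta_i)-E\psi_{\eta_0}\Bigr|\to_p0 .
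\end{equation}

For (a), the bound \eqref{b1} gives the dominating function $\theta^{-2}$. Since $\partial_\vt f_\eta$ and $\partial^2_\vt f_\eta$ are bounded, differentiating $\int f_\eta=1$ gives $Es_\vt=0$ and $E\partial_\vt^2l=-\bm J$. Taylor's formula and \eqref{ulln} prove (a).

For (b), move first from $(\vt_0,1)$ to $(\vt_0,\lambda)$, and then to $(\vt,\lambda)$. On the first segment, $|\partial_\lambda^2l|\lesssim\theta^{-4}+(\pi-|\theta|)^{2m_0-2}$. On the second, $|\partial_\vt\partial_\lambda l|\lesssim|\theta|^{-3}$, because $m$ stays above $1/2$. Both bounds are $f_{\eta_0}$-integrable. Furthermore, $\partial_\lambda f_\eta$ and $\partial^2_\lambda f_\eta$ are integrable and odd about $\mu$, and $\partial_\vt\partial_\lambda f_\eta$ is bounded. All three therefore integrate to zero. Thus the expected second derivatives of $l$ are the entries of $-\bm I$, and \eqref{ulln} proves (b).

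For (c), first change $m$ while keeping $\mu=\mu_0$. By \eqref{b2}, the derivative is dominated by the integrable function $\theta^{-2}+|\log(\pi-|\theta|)|$. Hence $U_n$ changes by $O_p(\sqrt n)$.

Next change $\mu$. Put $\chi(\theta)=(1+\lambda\cos\theta)^m$, whose total variation is bounded uniformly in $\lambda$ and $m$. Let $N_n$ be the largest number of observations in an arc of length $2K/\sqrt n$. Kolmogorov's theorem on the empirical distribution function gives $N_n=O_p(\sqrt n)$. By \eqref{b2}, the change in $U_n$ is at most a constant times
\[
\frac1{\sqrt n}\sum_i|\theta_i|^{-3}+\sum_i\int_{|x|\le K/\sqrt n}|\chi'(\theta_i-x)|\,dx
\ \le\ \frac1{\sqrt n}\sum_i|\theta_i|^{-3}+N_n\int_{\T}|\chi'| .
\]
The expectation of $|\theta|^{-3}$ over $|\theta|\ge2K/\sqrt n$ is $O(1)$ if $m_0>0$, and $O(\log n)$ if $m_0=0$. The total change is accordingly $O_p(\sqrt n)$ or $O_p(\sqrt n\log n)$. Part (c) follows, since $\sqrt n\,\ve_n\to0$, and $\ve_n\asymp n^{-2/3}$ when $m_0=0$.\hfill$\square$

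\begin{lemma}\label{score}
Let $m=m_0\le1/2$, and put $Y_n(t)=-\ve_nU_n(\vt_0,1-t\ve_n)$ for $t\ge0$. The finite-dimensional distributions of $(\Delta_n,Y_n)$ converge to those of $(\Delta,V_m)$, where $\Delta\sim N(0,\bm J)$ is independent of $V_m$.
\end{lemma}
{\sc Proof}. Fix $t$, put $\lambda=1-t\ve_n$, and let $f_{(t)}$ be the density at $(\vt_0,\lambda)$. Then $Y_n(t)=\sum_i\xi_t(\theta_i)$, where
\begin{equation}\label{xi}
\xi_t(\theta)=\ve_n\cos\theta\,\Bigl\{\frac{m+1}{1-\lambda\cos\theta}+O(1)\Bigr\}.
\end{equation}
We have $1-\lambda\cos\theta\asymp\theta^2+t\ve_n$ and $\int\xi_tf_{(t)}=0$. Together with the mean value theorem and $g_m\lesssim p^m$, these facts give
\begin{equation}\label{xib}
|\xi_t|\lesssim\frac{\ve_n}{\theta^2+t\ve_n},\qquad|f_{(t)}-f_{(0)}|\lesssim t\ve_n(\theta^2+t\ve_n)^m,\qquad E\xi_t=-\int\xi_t(f_{(t)}-f_{(0)}).
\end{equation}

{\bf Case 1}: $m<1/2$. Put $d_n=\sqrt{2\ve_n}$, so that $nbd_n^{2m+3}=1$. By \eqref{factor} and \eqref{xi}, for $v\ne0$,
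\[
\xi_t(d_nv)\to\frac{m+1}{t+v^2},\qquad nd_nf_{(t)}(d_nv)\to(t+v^2)^{m+1}.
\]
By \eqref{xib}, the rescaled integrand of $nE\xi_t$ is dominated by a multiple of $t(t+v^2)^{m-1}$, which is integrable. Hence
\[
nE\xi_t\to-M(t),\qquad M(t)=(m+1)\int_{\mathbb R}\frac{(t+v^2)^{m+1}-|v|^{2m+2}}{t+v^2}\,dv .
\]
Let $\zeta=\sum_ka_k\xi_{t_k}$ be a finite linear combination, with rescaled limit $\zeta_\infty(v)$. Let $\omega=n^{-1/2}w^Ts_\vt$. Then
\begin{align*}
nE(e^{i\zeta+i\omega}-1)={}&nE(e^{i\zeta}-1-i\zeta)+inE\zeta\\
&+nE(e^{i\omega}-1)+nE\{(e^{i\zeta}-1)(e^{i\omega}-1)\}.
\end{align*}
The first term tends to $\int(e^{i\zeta_\infty}-1-i\zeta_\infty)\,d\nu$, with dominating function $\min(v^{-2},v^{-4})|v|^{2m+2}$. The second tends to $-i\sum_ka_kM(t_k)$, and the third to $-w^T\bm Jw/2$. Since $|s_\vt|\lesssim|\theta|^{-1}$, the fourth is bounded by a multiple of
\[
\sqrt n\int_{-\pi}^\pi\min(1,\ve_n\theta^{-2})\,|\theta|^{2m+1}d\theta\lesssim\sqrt n\,\ve_n\log n\to0 .
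\]
Thus the limit of $Y_n(t)$ is independent of $\Delta$. It equals the compensated Poisson integral of $(m+1)/(t+v^2)$, minus $M(t)$. Substituting
\[
\frac1{t+v^2}=\frac1{v^2}-\frac t{v^2(t+v^2)}
\]
turns this expression into \eqref{V}.

{\bf Case 2}: $m=1/2$. Put $r_n=n^{-1/4}(\log n)^{-1/8}$. Then $nr_n^4$, $n\ve_nr_n^2$ and $\ve_n/r_n^2$ all tend to zero. By the first limit, we may replace $\xi_t$ by $\xi_t1\{|\theta|>r_n\}$. By the second, this changes the mean of $Y_n(t)$ by $o(1)$. By the third, the truncated summands tend to zero uniformly.

Since $\xi_0=\ve_n\{3\theta^{-2}+O(1)\}$, the truncated $Y_n(0)$ has mean $o(1)$ and variance
\[
\{1+o(1)\}\,18bn\ve_n^2\log(1/r_n)\to1.
\]
Its covariance with $\Delta_n$ is $O(\sqrt n\,\ve_n)=o(1)$. Lindeberg's theorem gives $(\Delta_n,Y_n(0))\to_d(\Delta,Z)$, with independent components.

For $t>0$, Equation \eqref{xi} gives $|\xi_t-\xi_0|\lesssim\ve_n(\ve_n\theta^{-4}+1)$. The truncated $Y_n(t)-Y_n(0)$ therefore has variance $O(n\ve_n^2(\ve_n^2r_n^{-4}+1))=o(1)$. To find its mean, we use \eqref{xib}. Uniformly on $r_n\le|\theta|\le1/\log n$,
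\[
\xi_t\sim3\ve_n\theta^{-2},\qquad f_{(t)}-f_{(0)}\sim3bt\ve_n|\theta|,
\]
the latter by the mean value theorem. This range contributes $-\{1+o(1)\}\frac92btn\ve_n^2\log n\to-t$ to $nE\xi_t$. Elsewhere the integrand is $O(n\ve_n^2(\theta^2+t\ve_n)^{-1/2})$, and contributes $O(\log\log n/\log n)$. Hence $Y_n(t)-Y_n(0)\to_p-t$.\hfill$\square$

\medskip
We now prove (ii). Uniformly on bounded subsets of the admissible cone,
\begin{equation}\label{quad}
\ell_n(\eta_0+w/\sqrt n)-\ell_n(\eta_0)=w^T\bm IX_n-\tfrac12w^T\bm Iw+o_p(1),
\end{equation}
where $X_n=\bm I^{-1}n^{-1/2}\sum_is(\theta_i)\to_dN(0,\bm I^{-1})$. If $|\lambda_0|<1$, this is Taylor's formula, since the second derivatives of $l$ are jointly continuous near $\T\times\{\eta_0\}$. If $\lambda_0=1$, it follows from Lemma \ref{local}(a) and the integral of Lemma \ref{local}(b).

By Lemma \ref{rate}, $\hat w_n=\sqrt n(\hat\eta_n-\eta_0)$ is tight. The quadratic in \eqref{quad} is strongly concave, so $\hat w_n$ differs by $o_p(1)$ from its maximizer over the cone. That maximizer is the projection of $X_n$, which proves (ii).

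Next, we prove (iv) for $\lambda_0=1$ and $m_0>1/2$. The cone is $\{w_\lambda\le0\}$. Put $\varsigma^2=(\bm I^{-1})_{\lambda\lambda}$. Lemma \ref{rate} applies to the restricted MLE as well. Maximizing \eqref{quad} over the cone and over $\{w_\lambda=0\}$ shows that the likelihood ratio statistic is $\min(X_{n,\lambda},0)^2/\varsigma^2+o_p(1)$, which has the stated limit.

By Lemma \ref{local}(b),
\[
n^{-1/2}U_n(\hat\eta_n)=\max(X_{n,\lambda},0)/\varsigma^2+o_p(1).
\]
Near $\eta_0$, a positive value of $U_n(\hat\eta_n)$ forces $\hat\lambda_n=1$. Thus $\liminf P(\hat\lambda_n=1)\ge1/2$. Part (ii) and the portmanteau theorem give $\limsup P(\hat\lambda_n=1)\le1/2$.

It remains to treat $\lambda_0=1$ and $m=m_0\le1/2$. Put $\hat t_n=(1-\hat\lambda_n)/\ve_n$. With probability tending to one, $\hat\lambda_n$ is a local maximizer of the strictly concave function $\ell_n(\hat\vt_n,\cdot)$ on $[-1,1]$. For each $t\ge0$, we then have
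\[
\hat t_n\le t\iff-\ve_nU_n(\hat\vt_n,1-t\ve_n)\le0 .
\]
By Lemmas \ref{rate} and \ref{local}(c), the quantity on the right is $Y_n(t)+o_p(1)$. The law of $V_m(t)$ is either normal or infinitely divisible with infinite L\'evy measure, and such laws have no atoms \citep[Theorem 27.4]{Sa99}. Lemma \ref{score} therefore gives
\begin{equation}\label{cdf}
P(\hat t_n\le t,\ \Delta_n\in B)\to P(T_m\le t)\,P(\Delta\in B)
\end{equation}
for every continuity set $B$ of $\Delta$ and every $t\ge0$, including $t=0$. In particular, $\hat t_n$ is tight.

Lemma \ref{local}(a) and the integral of Lemma \ref{local}(c) show that, uniformly on bounded sets,
\begin{equation}\label{split}
\ell_n(\vt_0+w/\sqrt n,1-t\ve_n)-\ell_n(\eta_0)=w^T\Delta_n-\tfrac12w^T\bm Jw+\int_0^tY_n(x)\,dx+o_p(1).
\end{equation}
As in (ii), $\sqrt n(\hat\vt_n-\vt_0)$ is the projection of $\bm J^{-1}\Delta_n$ up to $o_p(1)$. Together with \eqref{cdf}, this proves the convergence in (iii).

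For the last claim of (iii), the bound \eqref{b1} gives $|\partial_\lambda\sqrt{f_\eta}|\lesssim(\theta^2+1-\lambda)^{(m-1)/2}$ at $\vt=\vt_0$. Integrating over $\lambda$, we obtain
\[
h^2\bigl((\vt_0,1-\ve_n),\eta_0\bigr)\lesssim\ve_n^2\int_{-\pi}^\pi(\theta^2+\ve_n)^{m-1}d\theta\lesssim n^{-1}.
\]
The Hellinger affinity of the two laws of the sample is thus bounded away from zero. No test separates them consistently, whereas an estimator with error $o_p(\ve_n)$ under both would provide such a test.

Finally, we prove (iv) for $m\le1/2$. By \eqref{cdf}, $P(\hat\lambda_n=1)\to P(V_m(0)\le0)$, which equals $1/2$ for $m=1/2$. For $m<1/2$, the substitution $x=v^{-2}$ gives
\[
\log Ee^{iuS_m}=\int_0^\infty(e^{iux}-1-iux)\,x^{-\alpha-1}dx,\qquad\alpha=m+\tfrac32 .
\]
Thus $S_m$ is a centred stable variable of index $\alpha\in(1,2)$, totally skewed to the right. Such a variable satisfies $P(S_m\le0)=1/\alpha$; see \citet{Zo86} or \citet[Section 4]{BMX24}.

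By \eqref{split} and Lemma \ref{rate}, on the event $\{\hat t_n\le K\}$ the likelihood ratio statistic is $2\max_{0\le t\le K}\int_0^tY_n+o_p(1)$. The processes $Y_n$ are monotone and $V_m$ is continuous, so Lemma \ref{score} implies weak convergence in the uniform norm on $[0,K]$. Letting $n\to\infty$ and then $K\to\infty$ gives the limit $2\int_0^{T_m}V_m$. For $m=1/2$, this equals $\max(Z,0)^2$.\hfill$\square$

\subsection{Proof of Theorem \ref{concrete}}
We first exclude large concentrations, using $f_\eta\le2f_0(\cdot-\mu;\rho)$. For the vM base,
\[
n^{-1}\ell_n(\eta)\le\rho\bar R_n-\log\{\pi I_0(\rho)\}.
\]
Here the sample mean resultant length $\bar R_n$ converges almost surely to a number less than one, and $\log I_0(\rho)\sim\rho$ as $\rho\to\infty$.

For the WC base, choose $\delta>0$ so that every arc of length $2\delta$ has probability less than $1/5$. Almost surely, for large $n$, every such arc contains at most $n/4$ observations. We have $f_0\lesssim(1-\rho)^{-1}$ everywhere, and $f_0\lesssim1-\rho$ outside $[-\delta,\delta]$. Hence $n^{-1}\ell_n(\eta)\le\frac12\log(1-\rho)+O(1)$.

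In both cases there is $\bar\rho\in\bm R$, with $\bar\rho>\rho_0$, such that almost surely $\sup_{\rho>\bar\rho}\ell_n(\eta)<\ell_n(\eta_0)$ for large $n$.

Next, we compactify the remaining set. Adjoin $\rho=0$, which gives the uniform base. If the order is estimated, replace $(m,\lambda)$ by $(m,\lambda,\sigma)$ with $\sigma=\lambda\sqrt{2m}$, and take the closure in $[0,\infty]\times[-1,1]\times[-\infty,\infty]$. At points with $m=\infty$, use the skewing factor $\Phi(\sigma\sin(\theta-\mu))$.

By Scheff\'e's lemma, $G_m(x/\sqrt{2m})\to\Phi(x)$ uniformly as $m\to\infty$. The extended densities are therefore bounded, and at each parameter point they are continuous in the parameter for all but at most two values of $\theta$. This suffices for \eqref{wald}.

Under the hypotheses of the theorem, no point other than $\eta_0$ gives the true density. If $\sigma=\pm\infty$, the density vanishes on a half circle. At any other point, Lemma \ref{lemid} shows that equal densities have equal skewing factors, and hence equal bases, as in Proposition \ref{ident}(b).

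Consequently, for every neighbourhood of $\eta_0$, the supremum of $\ell_n$ outside it is eventually less than $\ell_n(\eta_0)$. This proves existence and consistency, also when $m$ is restricted to a closed set. It also shows that the maximizers eventually coincide with those over a compact neighbourhood of $\eta_0$. On that neighbourhood B1--B3 hold, and Proposition \ref{info} gives B4 in the stated cases. Theorem \ref{main} now applies.\hfill$\square$

\subsection{Proof of Proposition \ref{ends}}
Put $\gamma=2C_m\lambda$ and $\beta=(\mu,\rho,\gamma)$, and regard $\ell_n$ as a function of $(\beta,m)$. The true density arises exactly when $\beta=\beta_0:=(\mu_0,\rho_0,0)$. The preceding proof therefore gives $\hat\beta_n\to\beta_0$. With $x=\sin(\theta-\mu)$, we have the analytic expansion
\[
2G_m(\lambda x)=1+\gamma x-\tau(m)\gamma^3x^3+O(\gamma^5),\qquad\tau(m)=\frac m{12C_m^2},
\]
uniformly for $m\in[m_-,m_+]$. The series for the digamma function gives $2\partial_m\log C_m\le\sum_{k\ge1}(m+k)^{-2}$. Hence
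\[
12C_m^2\tau'(m)=1-2m\,\partial_m\log C_m>0 .
\]

At $\beta_0$, the score $s_\beta$ and the Hessian in $\beta$ do not depend on $m$. The matrix $\bm I_\beta=E(s_\beta s_\beta^T)$ is nonsingular by Proposition \ref{info}(c). Expanding the equation $\partial_\beta\ell_n(\hat\beta_n,\hat m_n)=0$ gives
\[
\sqrt n(\hat\beta_n-\beta_0)=\bm I_\beta^{-1}n^{-1/2}\sum_is_\beta(\theta_i)+o_p(1).
\]
In particular, $\hat\gamma_n=O_p(n^{-1/2})$ and $P(\hat\gamma_n=0)\to0$.

Put $\varphi_\beta=x^3/(1+\gamma x)$. At fixed $\beta$, we have $\partial_ml=-\tau'(m)\gamma^3\{\varphi_\beta+O(\gamma^2)\}$. The function $\varphi_\beta$ has mean zero under $f_0(\theta-\mu;\rho)(1+\gamma x)$ for every $\beta$ near $\beta_0$. Differentiating this identity gives $E\partial_\beta\varphi_{\beta_0}=-E(\varphi_{\beta_0}s_\beta)$. Hence, uniformly in $m\in[m_-,m_+]$,
\[
\partial_m\ell_n(\hat\beta_n,m)=-\tau'(m)\hat\gamma_n^3\sqrt n\,\Bigl\{n^{-1/2}\sum_ir(\theta_i)+o_p(1)\Bigr\},
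\]
where $r=\varphi_{\beta_0}-E(\varphi_{\beta_0}s_\beta^T)\bm I_\beta^{-1}s_\beta$.

The function $r$ is not zero. Otherwise, comparing odd parts, $\sin^2\theta$ would be a linear combination of $1$ and $(1+\rho_0^2-2\rho_0\cos\theta)^{-1}$. Since $r$ is orthogonal to $s_\beta$, the variables $n^{-1/2}\sum_ir(\theta_i)$ and $\sqrt n\,\hat\gamma_n$ converge to independent, nondegenerate, centred normal variables. Therefore $\ell_n(\hat\beta_n,\cdot)$ is strictly increasing on $[m_-,m_+]$ with probability tending to $1/2$, and strictly decreasing with probability tending to $1/2$. As $\hat\gamma_n\to0$, every $(\hat\beta_n,m)$ eventually satisfies $|\lambda|\le1$. Thus $\hat m_n=m_+$ in the first case and $\hat m_n=m_-$ in the second.\hfill$\square$

\end{document}
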